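# On multiplicity-induced dominance for single-delay linear retarded differential equations: A short proof for real roots of maximal multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Mazanti, Boussaada, and Niculescu on scalar retarded equations of order $n$ with one delay and constant real coefficients. The theorem characterizes the coefficients for which a given real number is a characteristic root of multiplicity $2n$, and asserts that this root is then strictly dominant. We obtain dominance from one identity on the imaginary axis and the minimum principle for harmonic functions. The argument needs no special function, no integral representation, and no knowledge of the values of the coefficients.

## 1. Introduction

A linear system with a time delay has, in general, infinitely many characteristic roots but only finitely many parameters. Assigning some of its roots therefore determines its decay rate only if the remaining roots are known to lie to their left. Background on these systems can be found in Hale and Verduyn Lunel (1993) and Michiels and Niculescu (2014).

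The equation studied here is

$$
y^{(n)}(t)+\sum_{k=0}^{n-1}a_k\,y^{(k)}(t)+\sum_{k=0}^{n-1}\alpha_k\,y^{(k)}(t-\tau)=0, \tag{1}
$$

with $n\ge1$, $\tau>0$, and $a_k,\alpha_k\in\mathbb R$. Its characteristic function is the quasipolynomial

$$
\Delta(s)=s^n+\sum_{k=0}^{n-1}a_ks^k+e^{-s\tau}\sum_{k=0}^{n-1}\alpha_ks^k. \tag{2}
$$

A real root of $\Delta$ has multiplicity at most $2n$, a classical fact that is recovered in Section 3.

**Definition 1.** A root $s_0$ of $\Delta$ is *strictly dominant* if all the other roots of $\Delta$ have real part less than $\operatorname{Re}s_0$.

Mazanti et al. (2020a) stated that a real root of multiplicity $2n$ is always strictly dominant, an instance of the property called *multiplicity-induced dominance*. They proved the case $n=2$, which Boussaada et al. (2020) had treated by the argument principle. The proof for every $n$ is in Mazanti et al. (2021). It computes the coefficients, expresses $\Delta$ through a Kummer function, and applies a theorem on the zeros of that function which Wynn (1973) obtained from continued fractions.

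That proof has since been simplified and extended. Boussaada et al. (2022a,b) replaced Wynn's theorem by an argument based on the Green transform of Hille (1922), building on and correcting results of Saff and Varga (1978). Boussaada et al. (2022c) shortened the passage to Kummer functions by quoting the Padé approximants of the exponential and their remainder. To the best of our knowledge, this combination is the simplest proof available so far.

This paper addresses two questions.

**(Q1)** Does strict dominance follow directly from the order of vanishing of $\Delta$, without computing $\Delta$?

**(Q2)** Can the coefficients also be found by a brief, self-contained computation?

Both answers are affirmative, and together they prove the full theorem, restated below as Theorem 2. Our contribution is Lemma 3, which answers (Q1). Its proof uses a single theorem, the *minimum principle*: a function that is harmonic in a bounded domain and continuous on its closure attains its minimum on the boundary. For (Q2) we use the classical operator computation of the Padé approximants of $e^z$ (see Siegel, 1949, Chapter I).

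Section 2 explains the idea for $n=2$. Section 3 contains the complete proof, which does not depend on the other sections, and discusses the origin of its ingredients. Section 4 works out a third-order example.

## 2. Motivating example: Second-order case

For $n=2$ and $\tau=1$, the quasipolynomial with a root of multiplicity $4$ at the origin is $\Delta(z)=P(z)+e^{-z}Q(z)$, where

$$
P(z)=z^2-4z+6,\qquad Q(z)=-2z-6.
$$

For real $\omega$,

$$
|P(i\omega)|^2-|Q(i\omega)|^2=(6-\omega^2)^2+16\omega^2-(36+4\omega^2)=\omega^4.
$$

Hence $\Delta/P=1+e^{-z}Q/P$ has positive real part on the imaginary axis, except at $0$. If this positivity extended to the right half-plane, dominance would follow. The minimum principle does not apply, however, since $\Delta/P$ has poles at $2\pm i\sqrt2$.

The remedy is to multiply by $P(-z)$ instead of dividing by $P(z)$. On the imaginary axis the two operations differ only by the positive factor $|P(i\omega)|^2$, and multiplication creates no poles. The product $P(-z)\Delta(z)$ grows like $z^4$ in the right half-plane, and the multiplicity of the root is exactly what allows division by $z^4$. Thus

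$$
G(z)=\frac{(z^2+4z+6)\,\Delta(z)}{z^4}
$$

is entire and tends to $1$ at infinity in the right half-plane. The minimum principle does apply to $\operatorname{Re}G$, and the same construction works for every $n$.

## 3. Main result

**Theorem 2** (Mazanti et al., 2020a, 2021). *Let $\Delta$ be as in (2) and fix $s_0\in\mathbb R$.*

*(a) $\Delta$ has a root of multiplicity $2n$ at $s_0$ if and only if, for $0\le k\le n-1$,*

$$
\left\{
\begin{aligned}
a_k&=\binom nk(-s_0)^{n-k}+(-1)^{n-k}n!\sum_{j=k}^{n-1}\binom jk\binom{2n-j-1}{n-1}\frac{s_0^{j-k}}{j!\,\tau^{n-j}},\\
\alpha_k&=(-1)^{n-1}e^{s_0\tau}\sum_{j=k}^{n-1}\frac{(-1)^{j-k}(2n-j-1)!}{k!\,(j-k)!\,(n-j-1)!}\,\frac{s_0^{j-k}}{\tau^{n-j}}.
\end{aligned}
\right. \tag{3}
$$

*(b) Whenever (3) holds, the root $s_0$ is strictly dominant.*

As usual, we move $s_0$ to the origin and scale the delay to $1$ by setting

$$
\widetilde\Delta(z)=\tau^n\Delta\!\left(s_0+\frac z\tau\right)=P(z)+e^{-z}Q(z). \tag{4}
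$$

Here $P$ and $Q$ are real polynomials, $P$ is monic of degree $n$, and $\deg Q\le n-1$. Every such pair $(P,Q)$ comes from exactly one choice of the coefficients $a_k,\alpha_k$.

**Lemma 3.** *If $\widetilde\Delta$ vanishes to order at least $2n$ at $0$, then the entire function*

$$
G(z)=\frac{P(-z)}{(-z)^n}\cdot\frac{\widetilde\Delta(z)}{z^n}
$$

*satisfies $\operatorname{Re}G(z)\ge\frac12$ for $\operatorname{Re}z\ge0$. In particular, $0$ is the only root of $\widetilde\Delta$ in the closed right half-plane.*

**Proof.** Let $\omega\in\mathbb R$. Squaring the equality $|Q(i\omega)|=|P(i\omega)-\widetilde\Delta(i\omega)|$ gives

$$
|P(i\omega)|^2-|Q(i\omega)|^2
=2\operatorname{Re}\Bigl(\overline{P(i\omega)}\,\widetilde\Delta(i\omega)\Bigr)-|\widetilde\Delta(i\omega)|^2. \tag{5}
$$

The left-hand side is a monic polynomial of degree $2n$ in $\omega$, and the right-hand side is $O(\omega^{2n})$ as $\omega\to0$. Both sides therefore equal $\omega^{2n}$. Since $G(i\omega)=\overline{P(i\omega)}\,\widetilde\Delta(i\omega)/\omega^{2n}$, it follows that

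$$
2\operatorname{Re}G(i\omega)=1+\frac{|\widetilde\Delta(i\omega)|^2}{\omega^{2n}}\ge1\qquad(\omega\ne0). \tag{6}
$$

By continuity, $\operatorname{Re}G\ge\frac12$ on the whole imaginary axis.

In the closed right half-plane we have $|e^{-z}|\le1$, so both factors of $G$ tend uniformly to $1$ there as $|z|\to\infty$. Hence $\operatorname{Re}G\ge\frac12$ on the boundary of the half-disk $\{\operatorname{Re}z>0,\ |z|<R\}$ for every large $R$. By the minimum principle, the same inequality holds inside. ∎

**Remark 4.** The identity $|P(i\omega)|^2-|Q(i\omega)|^2=\omega^{2n}$ is not new. The quotient $-Q/P$ is the Padé approximant of $e^z$ of type $(n-1,n)$, and the identity is familiar from the study of its A-stability (Ehle, 1973). Deducing it from the order of approximation is the standard argument for the "E-polynomial" of Nørsett (1975); see Hairer and Wanner (1996, Section IV.3).

In that theory, the maximum principle is applied to $Q/P$ in the *left* half-plane, after the roots of $P$ have been located. The order stars of Wanner et al. (1978) locate them by a counting argument that starts from the same two facts as our proof: the order at the origin and the inequality $|Q|\le|P|$ on the axis. The general idea of using a multiplier to obtain a positive real part is also classical in control theory.

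The step we have not found in the literature is the use of the function $G$. It treats the *right* half-plane directly, with no counting and no information on the roots of $P$.

**Proof of Theorem 2.** Assertion (b) follows from (a) and Lemma 3, because $z=\tau(s-s_0)$ maps $\{\operatorname{Re}s\ge s_0\}$ onto $\{\operatorname{Re}z\ge0\}$.

To prove (a), write $D=d/dz$ and $F=e^z\widetilde\Delta=e^zP+Q$. The function $\Delta$ vanishes to order at least $2n$ at $s_0$ if and only if, as $z\to0$,

$$
D^nF=O(z^n)\qquad\text{and}\qquad F=O(z^n). \tag{7}
$$

We have $D^nF=e^z(1+D)^nP$, and $(1+D)^nP$ is monic of degree $n$. The first condition in (7) thus means that $(1+D)^nP=z^n$. On polynomials of degree at most $n$ the operator $D$ is nilpotent, so $1\pm D$ is invertible and, for $m\ge1$,

$$
(1\pm D)^{-m}=\sum_{r\ge0}\binom{m+r-1}{m-1}(\mp D)^r.
$$

The first condition therefore has exactly one solution, the monic polynomial

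$$
P(z)=(1+D)^{-n}z^n=\sum_{j=0}^{n}(-1)^{n-j}\binom{2n-j-1}{n-1}\frac{n!}{j!}\,z^j. \tag{8}
$$

The second condition says that $-Q$ is the Taylor polynomial of order $n-1$ of $e^zP$ at $0$. Hence exactly one pair $(P,Q)$ satisfies (7). For this pair $D^nF=e^zz^n$, so

$$
\widetilde\Delta(z)=e^{-z}F(z)=\frac{n!}{(2n)!}\,z^{2n}+O(z^{2n+1}),
$$

and the multiplicity is exactly $2n$. Differentiating $n+1$ times eliminates $P$ and yields

$$
(D-1)^{n+1}Q=e^zD^{n+1}\widetilde\Delta=nz^{n-1}+O(z^n).
$$

The left-hand side is a polynomial of degree at most $n-1$, so it equals $nz^{n-1}$. Consequently,

$$
Q(z)=(-1)^{n-1}(1-D)^{-n-1}\bigl(nz^{n-1}\bigr)=(-1)^{n-1}\sum_{j=0}^{n-1}\frac{(2n-j-1)!}{j!\,(n-j-1)!}\,z^j. \tag{9}
$$

Finally, let $p_j$ and $q_j$ be the coefficients of $z^j$ in $P$ and $Q$. Substituting $z=\tau(s-s_0)$ in (4) and expanding $(s-s_0)^j$ gives

$$
a_k=\sum_{j=k}^{n}\binom jk\frac{(-s_0)^{j-k}}{\tau^{n-j}}\,p_j,\qquad
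\alpha_k=e^{s_0\tau}\sum_{j=k}^{n-1}\binom jk\frac{(-s_0)^{j-k}}{\tau^{n-j}}\,q_j.
$$

With the values from (8) and (9), these are the formulas (3), the term $j=n$ of the first sum being $\binom nk(-s_0)^{n-k}$. ∎

**Remark 5.** The dominance proof of Boussaada et al. (2022a,b,c) has four steps:

1. write $\widetilde\Delta$ as an integral;
2. identify the integral with a Kummer function;
3. pass to Whittaker's differential equation;
4. analyze the signs in the Green–Hille transform of that equation along a segment ending at a root.

Lemma 3 replaces all four. Those works also treat neutral equations and roots of multiplicity $n+m+1$ when the delayed polynomial has degree $m<n-1$. These cases lie outside Theorem 2 and are not considered here.

**Remark 6.** Since the proof of Lemma 3 does not use the values of the coefficients, it adapts to complex roots when $n$ is even. Suppose that $s_0\pm i\theta/\tau$, with $s_0\in\mathbb R$ and $\theta>0$, are both roots of $\Delta$ of multiplicity at least $n$. Both sides of (5) then equal $(\omega^2-\theta^2)^n$, which is nonnegative. For the entire function

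$$
G(z)=\frac{P(-z)\,\widetilde\Delta(z)}{(z^2+\theta^2)^n},
$$

relation (6) holds for $\omega\ne\pm\theta$ with $(\omega^2-\theta^2)^n$ in place of $\omega^{2n}$, and the rest of the proof is unchanged. All other roots of $\Delta$ therefore satisfy $\operatorname{Re}s<s_0$.

The case $n=2$ is due to Mazanti et al. (2020b), who raise the question of higher orders in their Section 3.3. The conclusion can fail for $n=1$: the function $z-\frac{3\pi}{2}e^{-z}$ vanishes at $\pm\frac{3\pi i}{2}$ and also has a positive real root.

## 4. Illustrative example

For $n=3$, formulas (8) and (9) read

$$
P(z)=z^3-9z^2+36z-60,\qquad Q(z)=3z^2+24z+60.
$$

In agreement with the proof of Lemma 3,

$$
|P(i\omega)|^2=\omega^6+9\omega^4+216\omega^2+3600=\omega^6+|Q(i\omega)|^2.
$$

The lemma asserts that

$$
\operatorname{Re}\frac{(z^3+9z^2+36z+60)\,\widetilde\Delta(z)}{z^6}\ge\frac12\qquad(\operatorname{Re}z\ge0).
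$$

Equality holds at the origin, since $\widetilde\Delta(z)=z^6/120+O(z^7)$.

Choosing $\tau=2.5$ and $s_0=-0.5$, we obtain

$$
\Delta(s)=s^3-2.1s^2+2.91s-1.735+e^{-2.5s}\,e^{-1.25}\bigl(1.2s^2+5.04s+6.06\bigr),
$$

the quasipolynomial studied numerically in Mazanti et al. (2020a, Section 4). It has a root of multiplicity $6$ at $-0.5$, and the inequality above shows that it has no other root with $\operatorname{Re}s\ge-0.5$.
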